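# High-Multiplicity Energy-Aware Profit Maximizing Scheduling Is NP-Hard with Two Task Types and Two Machine Types

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we determine which bounds on the number $T$ of task types and the number $M$ of machine types make the energy-aware profit maximizing scheduling problem polynomial. For fixed $T$ and $M$, known algorithms minimize the energy under a deadline, or the makespan under an energy budget, in polynomial time. We prove that maximizing the profit per unit time is nevertheless NP-hard for $T=M=2$, when the numbers of tasks and machines are written in binary. In this encoding, unless P = NP, the problem is polynomial exactly when both bounds are finite and one of them is 1. If the machines are listed one by one, the problem is polynomial for all fixed $T$ and $M$, but W[1]-hard in $T+M$. For $M=2$, our polynomial has degree $2^{O(T)}$, and degree $2^{o(T)}$ is impossible under the Exponential Time Hypothesis.

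## I. Introduction

### A. Background and Motivation

The operator of a high-performance computing system is paid for each bag-of-tasks and pays for the electricity used. Tarplee et al. [1] proposed maximizing the resulting profit per unit time. This is the *Energy-Aware Profit Maximizing Scheduling* (EAPMS) problem. A bag typically contains many tasks of few types, so one wants algorithms whose running time is governed by the numbers of types.

Li et al. [2] gave such an algorithm, based on the rounding of Shmoys and Tardos [3], with worst-case performance ratio $2+2\epsilon$. They asked whether 2 can be beaten. With arbitrarily many types, EAPMS contains makespan minimization on unrelated machines. Azar et al. [4] recently ruled out every constant ratio below 2 for that problem in polynomial time, under the Almost-Exponential Time Hypothesis. This says nothing about systems with few types, which motivated [1] and [2].

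For few types, the literature suggests that an exact algorithm should exist. Makespan minimization on identical machines is polynomial for two task types [5] and for any fixed number of them [6]. Koana and Kumabe [7] proved that it is fixed-parameter tractable.

The closest result is due to Jansen et al. [8, Theorem 1]. It implies that a minimum-energy schedule meeting a given deadline can be found in time $2^{M\log(M+1)2^{O(T)}}|I|^{O(1)}$, where $|I|$ is the binary input length. Bisection then minimizes the makespan under an energy budget. The NP-hardness results of Koutecký and Zink [9] for few task types need unboundedly many machine types.

Thus any single point of the energy–makespan curve can be computed efficiently. However, the curve may have exponentially many points, and these results do not locate the most profitable one.

### B. Contributions and Outline

We show that locating this point is hard in the smallest system in which both the tasks and the machines are heterogeneous. Write $m$ for the number of machines. We say that the machines are *listed* if their numbers are written in unary. All other numbers are always in binary.

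Our results are:

1) With binary machine counts, EAPMS is NP-hard for $T=M=2$ (Theorem 1). If idle machines also draw power, no polynomial-time algorithm has a finite performance ratio in this case, unless P = NP (Corollary 1).

2) EAPMS can be solved exactly in time $f(T,M)\,(m+1)^{M2^T}|I|^{O(1)}$. The factor depending on $m$ can be dropped if $T=1$ or $M=1$ (Theorem 2).

3) With listed machines, EAPMS is NP-hard for $T=1$ and unbounded $M$ (Theorem 3). It is W[1]-hard in $T$ for $M=2$, and W[1]-hard in $M$ for some constant $T$. For $M=2$, the exponent cannot be reduced to $2^{o(T)}$ under the Exponential Time Hypothesis (ETH) (Theorem 4).

Table 1 shows the resulting classification.

| Numbers of types | Binary machine counts | Listed machines |
|---|---|---|
| $T=1$, $M$ fixed | polynomial | polynomial |
| $M=1$, $T$ fixed | polynomial [6] | polynomial [6] |
| $T,M\ge2$, both fixed | **NP-hard** | polynomial |
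| $M$ unbounded, even for $T=1$ | NP-hard | NP-hard |
| $T$ unbounded, even for $M=1$ | NP-hard (Partition) | NP-hard (Partition) |

**Table 1.** The complexity of solving EAPMS exactly.

Section II gives the model, and Section III treats the case $T=M=2$. Section IV presents the exact algorithms, and Section V proves the lower bounds for listed machines. Section VI discusses approximation and open questions.

## II. The Mathematical Model

We use the model of [2]. There are $T_i$ indivisible tasks of type $i$ and $M_j$ machines of type $j$. On a machine of type $j$, a task of type $i$ takes time $ETC_{ij}>0$ and draws power $APC_{ij}>0$. Its energy is $e_{ij}=APC_{ij}ETC_{ij}$. All data are rational, so an instance can be specified by any positive times $ETC_{ij}$ and energies $e_{ij}$.

A schedule $\mathbf x$ assigns every task, placing $x_{ijk}$ tasks of type $i$ on the $k$-th machine of type $j$. The vector $(x_{ijk})_i$ is the *configuration* of that machine. The finishing times, makespan and energy are

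$$F_{jk}=\sum_i x_{ijk}ETC_{ij},\qquad MS(\mathbf x)=\max_{j,k}F_{jk},\qquad E(\mathbf x)=\sum_{i,j,k}x_{ijk}e_{ij}.$$

Given a price $p$ and a unit energy cost $c$, EAPMS asks to maximize

$$\frac{p-cE(\mathbf x)}{MS(\mathbf x)}. \tag{1}$$

We assume that $p$ is at least the smallest possible energy cost, so the optimum is nonnegative. Schedules are output as configurations with multiplicities.

A schedule earns at least $\lambda>0$ per unit time if and only if

$$cE(\mathbf x)+\lambda\, MS(\mathbf x)\le p. \tag{2}$$

Our lower bounds concern the problem of deciding whether some schedule satisfies (2). They all use $c=1$.

## III. Two Task Types and Two Machine Types

### A. Overview

We use long and short tasks of almost equal length. The total number of tasks forces $K$ machines to run one task more than the others. To reduce the makespan, the short tasks must go to these $K$ machines.

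A short task saves two time units on a machine of type 1, and one unit on a machine of type 2. Suppose that $g$ of the $K$ machines have type 2. Saving $2s$ units on all $K$ machines then takes

$$(K-g)s+2gs=(K+g)s$$

short tasks. The scheduler chooses both $g$ and $s$. We set the energies so that (2) holds only if almost no short task is left over. The scheduler must therefore write the number of short tasks almost exactly as a product. We first show that this arithmetic problem is NP-hard.

### B. A Remainder Problem

**Small Remainder.** Given integers $n,K,G\ge1$ and $r\ge0$ with $r<n$ and $G+r<K$, is there $g\in\{1,\dots,G\}$ such that $n\bmod(K+g)\le r$?

For $r=0$, this asks for a divisor in an interval. Allowing a small remainder gives a simple deterministic reduction from the following problem. Given positive integers $\alpha,\beta,\gamma$, is there an integer $x$ with $1\le x\le\gamma$ and $x^2\equiv\alpha\pmod\beta$? Manders and Adleman [10] proved that it is NP-complete.

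Let $a\in\{1,\dots,\beta\}$ satisfy $a\equiv-\alpha\pmod\beta$, and put

$$r=\gamma^3+\beta\gamma,\qquad D=8\beta r,\qquad n=8r(D^2+a),\qquad K=D-\gamma-1,\qquad G=\gamma.$$

Then $r<n$ and $G+r\le2r<K$. The candidates $K+g$ are exactly the numbers $d=D-x$ with $1\le x\le\gamma$. For each of them,

$$\beta n=D^3+aD=d\,(D^2+Dx+x^2+a)+\rho,\qquad \rho=x^3+ax,$$

where $0<\rho\le r<d$.

Write $D^2+Dx+x^2+a=\beta s+b$ with $0\le b<\beta$. Since $\beta$ divides $D$, we have $b\equiv x^2-\alpha\pmod\beta$. Moreover, the integer $n-ds$ equals $(db+\rho)/\beta$, which lies in $[0,d)$. Hence

$$n\bmod d=\frac{db+\rho}{\beta}.$$

If $b=0$, this is at most $r$. If $b\ge1$, it is at least $d/\beta\ge8r-\gamma>r$. So the remainder is at most $r$ exactly when $x^2\equiv\alpha\pmod\beta$. We have proved the following.

**Lemma 1.** *Small Remainder is NP-hard.*

### C. The Scheduling Instance

Given $(n,K,G,r)$, take $M_1=K-1$ and $M_2=G$, so that $m=K-1+G\ge K$. There are $m(n-1)+K$ tasks in total. Of these, $T_2=n$ are *short*, and the remaining $T_1=(m-1)(n-1)+K-1$ are *long*.

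Let $B=2n+2$. With rows indexed by task types and columns by machine types, set

$$\mathbf{ETC}=\begin{pmatrix}B&B\\B-2&B-1\end{pmatrix},\qquad (e_{ij})=\begin{pmatrix}1&1\\2&1\end{pmatrix}.$$

The machine types differ in only one respect: type 1 runs a short task one time unit faster, using one more unit of energy. Finally, set

$$\lambda=K,\qquad p=T_1+KBn+r.$$

All these numbers have polynomial length, and $p$ exceeds the energy of every schedule.

Consider any schedule. The *saving* $\sigma_\mu$ of machine $\mu$ is its number of short tasks, doubled if $\mu$ has type 1. A machine with $n_\mu$ tasks finishes at time $Bn_\mu-\sigma_\mu$. Define the integer

$$z=Bn-MS(\mathbf x).$$

The energy of each short task equals the time that it saves, so $E(\mathbf x)=T_1+\sum_\mu\sigma_\mu$. Condition (2) therefore becomes

$$\sum_\mu\sigma_\mu-Kz\le r. \tag{3}$$

### D. Analysis

First suppose that $n=(K+g)s+\rho$, with $1\le g\le G$, $s\ge0$ and $0\le\rho\le r$. Select $K-g$ machines of type 1 and $g$ machines of type 2. Give $s$ short tasks to each selected machine of type 1, and $2s$ to each selected machine of type 2. Put the other $\rho$ short tasks on one selected machine of type 2.

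Add long tasks until the selected machines have $n$ tasks each and all other machines have $n-1$. This uses every task. The selected machines finish by time $Bn-2s$. The others finish at time $Bn-B\le Bn-2s$. Thus $z\ge2s$, while $\sum_\mu\sigma_\mu=2sK+\rho$. So (3) holds.

Conversely, suppose that a schedule satisfies (3). Since $\sum_\mu\sigma_\mu\ge n>r$, we have $z>0$. A machine with more than $n$ tasks would finish no earlier than $(B-2)(n+1)=Bn$, so there is no such machine. As there are $m(n-1)+K$ tasks, at least $K$ machines have exactly $n$ tasks.

Let $\mathcal F$ be a set of $K$ such machines, and let $g$ of them have type 2. Because $M_1=K-1$ and $M_2=G$, we have $1\le g\le G$. Define

$$\delta_\mu=\begin{cases}\sigma_\mu-z,&\mu\in\mathcal F,\\ \sigma_\mu,&\mu\notin\mathcal F.\end{cases}$$

A machine in $\mathcal F$ finishes at time $Bn-\sigma_\mu\le Bn-z$. Hence all $\delta_\mu$ are nonnegative integers, and by (3) their sum is at most $r$.

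The set $\mathcal F$ contains $K-g\ge K-G>r$ machines of type 1, so one of them has $\delta_\mu=0$. Its saving is even. Therefore $z=2s$ for an integer $s$.

Now count the short tasks. A machine in $\mathcal F$ has $s+\delta_\mu/2$ of them if it has type 1, and $2s+\delta_\mu$ if it has type 2. Any other machine has at most $\delta_\mu$. Summing gives

$$0\le n-(K+g)s\le\sum_\mu\delta_\mu\le r.$$

Thus $n\bmod(K+g)\le r$. Together with Lemma 1, this proves the main result.

**Theorem 1.** *When the numbers of tasks and machines are given in binary, EAPMS is NP-hard with two task types and two machine types.*

For example, $(n,K,G,r)=(91,6,3,0)$ gives 8 machines, 726 tasks and $p=101099$. The factorization $91=7\cdot13$ yields a schedule with energy 791 and makespan 16718, which earns exactly 6 per unit time. In the instance built from $(89,6,3,0)$, no schedule earns that much.

### E. Idle Power Consumption

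In [1], a machine may draw power while it waits for the bag to finish. The energy then includes, for every machine, its idle power multiplied by $MS(\mathbf x)-F_{jk}$.

In the instance above, give every machine idle power $K/m$, and increase every $APC_{ij}$ by $K/m$. The new energy of a schedule is the integer $E(\mathbf x)+K\,MS(\mathbf x)$. With price $p+1/2$, a schedule makes a positive profit exactly when it satisfies (2) in the original instance. An algorithm with a finite performance ratio must find a positive profit whenever one exists.

**Corollary 1.** *With idle power and binary multiplicities, deciding whether a positive profit is possible is NP-hard for $T=M=2$. Unless P = NP, no polynomial-time algorithm has a finite performance ratio in this case.*

## IV. Task-Type-Based Exact Algorithms

It suffices to find a schedule satisfying (2), or to report that none exists. To see this, scale the times and the monetary values to integers, and let $U=\sum_iT_i\max_jETC_{ij}$. Distinct values of (1) differ by at least $1/U^2$. Polynomially many bisection steps on $\lambda$ therefore find an optimal schedule if the optimum is positive. Otherwise, any minimum-energy schedule is optimal.

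We use Lenstra's theorem [11]: an integer linear program with $d$ variables can be solved in time $f(d)$ times a polynomial in its length.

If $M=1$, all schedules have the same energy. The problem is then makespan minimization, which is fixed-parameter tractable in $T$ by [7], [8].

If $T=1$, condition (2) is equivalent to the following program in $2M+1$ nonnegative integer variables:

$$\sum_jx_j=T_1,\qquad x_j\le M_jy_j,\qquad ETC_{1j}\,y_j\le t,\qquad c\sum_je_{1j}x_j+\lambda t\le p.$$

Here $x_j$ tasks are spread evenly over the machines of type $j$, with at most $y_j$ on each.

For general $T$ and $M$, we use the parity argument of Eisenbrand and Shmonin [12]. Suppose that two machines of one type have different configurations that agree modulo 2. Give both machines the average configuration. This preserves the energy, does not increase the makespan, and decreases the sum of the squared norms of the configurations. So if (2) can be satisfied, it can be satisfied with at most $2^T$ distinct configurations for each machine type.

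**Algorithm A**

*Step 1.* Enumerate all nonnegative integers $N_{jh}$, for $1\le j\le M$ and $1\le h\le2^T$, such that $\sum_hN_{jh}=M_j$ for every $j$.

*Step 2.* For each choice, look for nonnegative integers $z_{ijh}$ and $t$ satisfying

$$\sum_{j,h}N_{jh}z_{ijh}=T_i\ \ \forall i,\qquad \sum_iETC_{ij}z_{ijh}\le t\ \ \forall j,h,\qquad c\sum_{i,j,h}N_{jh}e_{ij}z_{ijh}+\lambda t\le p.$$

*Step 3.* If a solution is found, give configuration $(z_{ijh})_i$ to $N_{jh}$ machines of type $j$.

There are at most $(m+1)^{M2^T}$ choices in Step 1. For each of them, Step 2 is an integer linear program with $TM2^T+1$ variables.

**Theorem 2.** *For a computable function $f$, EAPMS with nonnegative optimum can be solved exactly in time $f(T,M)(m+1)^{M2^T}|I|^{O(1)}$. If $T=1$ or $M=1$, time $f(T,M)|I|^{O(1)}$ suffices.*

## V. Lower Bounds for Listed Machines

The algorithm of [2] takes time polynomial in the number of machines. Theorem 1 does not exclude an exact algorithm of that kind with running time $f(T,M)(m+|I|)^{O(1)}$. This section does, under standard assumptions. We begin with a single task type.

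### A. One Task Type

We reduce from the simultaneous incongruences problem of Stockmeyer and Meyer [13]. Given pairs $(a_h,q_h)$ with $0\le a_h<q_h$, for $h=1,\dots,H$, it asks for an integer $\tau$ such that $\tau\not\equiv a_h\pmod{q_h}$ for all $h$.

This problem is NP-hard with the moduli in unary. Indeed, assign one of the first primes to each variable of a 3-SAT formula, and forbid all residues except 0 and 1 modulo that prime. For each clause, forbid the falsifying residue modulo the product of its primes.

We encode the residues by slightly stretching the processing times. Related perturbations appear in the hardness proofs of Eisenbrand and Rothvoss [14] for Diophantine approximation.

Let $Q=\prod_hq_h$ and $L=2HQ^2$. For each $h$, create $q_h$ *cheap* machines with phases $\phi=0,\dots,q_h-1$, and then change the phase $a_h$ to $a_h+1$. A cheap machine with modulus $q$ and phase $\phi$ uses energy 1 and time $q(1+\phi/L)$ per task. Its task number $L/q+k$ ends at time

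$$L+kq+\phi+kq\phi/L.$$

Fix an integer $\tau\ge0$, and let $k=\lfloor(\tau-\phi)/q\rfloor\ge-1$. Task number $L/q+k+1$ ends no earlier than $L+\tau+1$. If $\tau<Q$, task number $L/q+k$ ends by $L+\tau+1/(2H)$.

We have $\sum_{\phi=0}^{q-1}\lfloor(\tau-\phi)/q\rfloor=\tau-q+1$. Changing the phase $a$ to $a+1$ lowers this sum by one if $\tau\equiv a\pmod q$, and leaves it unchanged otherwise. Summed over all cheap machines, the numbers $L/q+k$ therefore give

$$C_0+H\tau-v(\tau),\qquad C_0=\sum_h(L-q_h+1),$$

where $v(\tau)$ counts the incongruences violated by $\tau$.

Add one *expensive* machine with time 1 and energy 2 per task. Set

$$T_1=C_0+L,\qquad \lambda=H,\qquad p=T_1+(H+1)L+\tfrac12.$$

Fewer than $C_0+L$ tasks can finish before time $L$, so every schedule has makespan at least $L$. Given a schedule, let $\tau=\lfloor MS(\mathbf x)\rfloor-L$. At least $L-H\tau+v(\tau)$ tasks run on the expensive machine. Hence

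$$E(\mathbf x)+H\,MS(\mathbf x)\ge T_1+(H+1)L+v(\tau),$$

and (2) forces $v(\tau)=0$.

Conversely, if the incongruences have a solution, they have one with $0\le\tau<Q$. Put $C_0+H\tau$ tasks on the cheap machines as above, and the other $L-H\tau\ge0$ on the expensive machine. The makespan is at most $L+\tau+1/(2H)$, so (2) holds.

**Theorem 3.** *EAPMS is NP-hard with one task type, listed machines and an unbounded number of machine types.*

### B. Encoding Linear Systems

A *shared-variable system* has $J$ groups of members, whose sizes are given in unary. Each member must choose a vector $x\in\{0,\dots,\Omega\}^d$, subject to three conditions:

- The vector satisfies at most $e$ linear inequalities with integer coefficients, which depend only on the member's group.
- All members choose the same value of $x_1$.
- For each coordinate $v$ in a given set $\mathcal H$, the values $x_v$ sum over all members to a given integer $n_v\ge0$.

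We turn such a system into a scheduling instance in which the makespan stores the shared value.

First normalize the inequalities. Use slack variables to make them equations, padding so that all groups have equally many. Each variable $x_v$ has a bound $\Omega_v$ of polynomial length that is valid for all groups, with $\Omega_v=\Omega$ for the original variables. Introduce $\bar x_v$ with $x_v+\bar x_v=\Omega_v$, and use it to remove negative coefficients.

Let $Z\ge1$ be at least every right-hand side. Add $(Z-b)x_0$ to the left side of each equation with right-hand side $b$, and replace $b$ by $Z$. Then add the equation $Zx_0=Z$. Group $j$ now has an equivalent system

$$A^{(j)}_h\cdot x=Z\qquad(h=1,\dots,e')$$

in $O(d+e)$ nonnegative integer variables. All coefficients are nonnegative, and every variable has a positive coefficient in some equation.

Let $m'$ be the number of members. Create a task type for each variable. It has $n_v$ tasks if $v\in\mathcal H$, and $m'\max\{1,\max_u\Omega_u\}$ tasks otherwise. Let $\mathbf s$ be the vector of these supplies. Choose an integer $R$ larger than $Z$, than $\|\mathbf s\|_1$, and than every $A^{(j)}_h\cdot\mathbf s$.

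Each member of group $j$ becomes a machine of type $j$, with

$$ETC_{vj}=[v=1]+\sum_{h=1}^{e'}A^{(j)}_{hv}R^h.$$

If this machine has configuration $x\le\mathbf s$, the base-$R$ digits of its finishing time are $x_1,A^{(j)}_1\cdot x,\dots,A^{(j)}_{e'}\cdot x$. No carries occur.

Let $t_0=Z\sum_{h=1}^{e'}R^h\ge R$. Add two *spare* machines of type $J+1$. On them, tasks with types in $\mathcal H$ take time $2t_0$, and the other tasks take time 1. Add one *anchor* task, which takes time $t_0$ on a spare machine and $2t_0$ elsewhere.

Let $C$ be an integer larger than every $R\cdot ETC_{vj}$. A task uses energy $C$ on a spare machine, and $C-R\cdot ETC_{vj}$ on a member machine of type $j$. With $N$ denoting the total number of tasks, set

$$\lambda=Rm'+1,\qquad p=CN+t_0+R-1.$$

Condition (2) becomes

$$R\sum_{\mu\text{ member}}\bigl(MS(\mathbf x)-F_\mu\bigr)+MS(\mathbf x)\le t_0+R-1. \tag{4}$$

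The anchor ensures that $MS(\mathbf x)\ge t_0$. All times are integers, so (4) holds exactly when $MS(\mathbf x)<t_0+R$ and every member machine finishes at time $MS(\mathbf x)$.

In that case, no task runs for time $2t_0$. The anchor is therefore on a spare machine, and the prescribed totals are met. Comparing digits shows that every member satisfies its equations and that all members have the same $x_1$.

Conversely, take a solution of the system and give each member machine its vector. Put the anchor on one spare machine and the fewer than $R$ leftover tasks on the other. All member machines finish at the makespan $t_0+x_1<t_0+R$, so (4) holds.

**Lemma 2.** *A shared-variable system reduces in polynomial time to deciding (2), with listed machines, $M=J+1$ and $T=O(d+e)$.*

### C. Table Lookup by Remainders

In $k$-SUM, we are given a target $\sigma\ge1$ and $k$ lists of integers in $[0,\sigma]$. We must choose one entry from each list so that the entries sum to $\sigma$. By repeating entries, we may assume that list $i$ is $a_{i,0},\dots,a_{i,\nu}$, for $0\le i<k$, where $\nu\ge1$.

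Suppose that $k=J2^\ell$. We express the instance as a shared-variable system with $J$ groups and $d+e=O(\ell+1)$. The lists are stored as remainders, as in Gödel's $\beta$-function. Addressing many objects with logarithmically many variables follows the lower bounds in [15], [16].

Let $\Gamma=\sigma\cdot\nu!$, and let $d_U=1+\Gamma(U+1)$ for $0\le U\le\nu$. These moduli exceed $\sigma$. They are pairwise coprime: a prime dividing both $d_U$ and $d_{U'}$ would divide $\Gamma(U-U')$, hence $\Gamma$, and hence 1.

Let $Q=\prod_Ud_U$. By the Chinese remainder theorem, we can compute integers $A_i\in[0,Q)$ with

$$A_i\bmod d_U=a_{i,U}\qquad\text{for all }U.$$

Choose an integer $W>k\nu\bigl((1+\Gamma+\Gamma\nu)Q+\sigma\bigr)$ of polynomial length, and set $\Omega=W^k$.

Group $b\in\{0,\dots,J-1\}$ has $\nu2^\ell$ members. The shared variable is called $y$, and its base-$Q$ digits are $q_0,q_1,\dots$. Each member chooses bits $u_0,\dots,u_\ell$ and an integer $\rho\in[0,\sigma]$. These choices determine its *index* $i$ and its *value* $w$:

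$$i=b2^\ell+\sum_{h=1}^{\ell}u_h2^{h-1},\qquad w=(1+\Gamma)q_i+\Gamma\nu\,u_0q_i+\rho.$$

We prescribe three totals over all members:

$$\sum_\mu W^{i_\mu}=\nu\sum_{i<k}W^i,\qquad \sum_\mu W^{i_\mu}w_\mu=\nu\sum_{i<k}W^iA_i,\qquad \sum_\mu\rho_\mu=\nu\sigma. \tag{5}$$

These quantities can be defined with $O(\ell+1)$ variables and inequalities, as follows.

- *Multiplying by a bit.* For a bit $u$ and $0\le v\le\Omega$, the product $\pi=uv$ is defined by $0\le\pi\le v$, $\pi\le\Omega u$ and $v-\pi\le\Omega(1-u)$.

- *Reading $q_i$.* Write $y=y'+Q^{b2^\ell}y_\ell+Q^{(b+1)2^\ell}y''$, with $y'<Q^{b2^\ell}$ and $y_\ell<Q^{2^\ell}$. For $h=\ell,\dots,1$, write $y_h=y_h^-+Q^{2^{h-1}}y_h^+$, with both parts below $Q^{2^{h-1}}$, and set $y_{h-1}=(1-u_h)y_h^-+u_hy_h^+$. Then $y_0=q_i$.

- *Multiplying $v$ by $W^i$.* Set $v_0=W^{b2^\ell}v$ and $v_h=v_{h-1}+(W^{2^{h-1}}-1)u_hv_{h-1}$. Then $v_\ell=W^iv$. We use this for $v=1$ and $v=w$.

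All variables lie in $[0,\Omega]$. All coefficients have length polynomial in $k$, $\nu$ and $\log\sigma$.

Suppose that the system has a solution. By the choice of $W$, the first two equations of (5) can be compared digit by digit. The first says that exactly $\nu$ members have each index $i$. Among these members, let $U_i$ be the number with $u_0=1$, and let $\bar\rho_i$ be the mean of $\rho$. The second equation, divided by $\nu$, gives

$$A_i=(1+\Gamma)q_i+\Gamma U_iq_i+\bar\rho_i=d_{U_i}q_i+\bar\rho_i.$$

So $\bar\rho_i$ is an integer. Since it lies in $[0,\sigma]$, it equals $a_{i,U_i}$. The third equation now gives $\sum_ia_{i,U_i}=\sigma$.

Conversely, suppose that $\sum_ia_{i,U_i}=\sigma$. Let $q_i=\lfloor A_i/d_{U_i}\rfloor$ and $y=\sum_iq_iQ^i$. Give each index $i$ to $\nu$ members of the appropriate group, all with $\rho=a_{i,U_i}$, and set $u_0=1$ for exactly $U_i$ of them. Then (5) holds. Lemma 2 yields the following.

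**Lemma 3.** *For $k=J2^\ell$, $k$-SUM reduces in polynomial time to EAPMS with listed machines, $M=J+1$ and $T=O(\ell+1)$.*

### D. Complexity Analysis

Finding a clique of size $\kappa$ in a graph on the vertices $1,\dots,V$ is W[1]-hard [17]. Under ETH, it has no algorithm with running time $f(\kappa)V^{o(\kappa)}$ [18].

We recall a standard reduction to $k$-SUM; see also [19]. Assume that $2\le\kappa\le V$ and that the graph has an edge. Use base $2V+1$, with a digit for every ordered pair $(a,b)$ of distinct positions in the clique.

- The list for position $a$ has an entry for each vertex $v$. It has digit $v$ at every pair $(a,b)$.
- The list for positions $a<b$ has an entry for each ordered pair $(v,v')$ of adjacent vertices. It has digit $V-v$ at $(a,b)$ and digit $V-v'$ at $(b,a)$.

All other digits are zero, and every digit of the target is $V$. There are no carries, so the target is reached exactly when the chosen vertices form a clique. Adding all-zero lists makes $k=O(\kappa^2)$ a power of two.

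Lemma 3 with $J=1$ gives $M=2$ and $T=O(\log\kappa)$. An algorithm with running time $f(T)|I|^{2^{o(T)}}$ would therefore find cliques in time $f'(\kappa)V^{\kappa^{o(1)}}$. Lemma 3 with $\ell=0$ gives a constant $T$ and $M=O(\kappa^2)$.

**Theorem 4.** *With listed machines, EAPMS is W[1]-hard in $T$ for $M=2$, and W[1]-hard in $M$ for some constant $T$. Under ETH, the case $M=2$ cannot be solved in time $f(T)|I|^{2^{o(T)}}$ for any computable $f$.*

Hence, for two machine types, the exponential dependence on $T$ in the exponent of Algorithm A is necessary under ETH.

## VI. Discussion and Future Work

The lower bounds also hold for minimizing a weighted sum of energy and makespan, since (2) is the decision version of that problem. In bicriteria optimization, the weighted sum is often easy and the budgeted problem hard. With few types, the situation here is reversed.

Our reductions use large numbers. Without idle power, they do not prevent good approximation. One can try the geometric grid of deadlines from [2] and minimize the energy at each deadline by [8]. This gives ratio $1+\epsilon$ in time $f(T,M)(|I|/\epsilon)^{O(1)}$. An exponentially small $\epsilon$ gives the exact optimum. By Theorem 1, the dependence on $\epsilon$ therefore cannot be made polynomial in $\log(1/\epsilon)$ for binary multiplicities, even when $T=M=2$, unless P = NP.

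We leave two questions open. With listed machines, is EAPMS W[1]-hard in $M$ already for two task types? Does Theorem 1 still hold when the power drawn depends only on the machine type?
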